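# Learning Stochastic Perceptrons From Tied Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that stochastic perceptrons with an unknown monotonic activation function and weights in $\{-1,0,+1\}$ are PAC learnable within the sample and time bounds that Marchand and Hadjifaradji (1994) state for k-blocking distributions. The proof works for every input distribution. The learner finds two examples on which its current weighted sum is tied and, if their labels differ, moves its weights along their difference. Each step is orthogonal to the current weights, so the weights grow slowly. Yet its expected inner product with the target weights bounds the error of a table look-up. Some change of algorithm is necessary: we show that the original one fails on four variables.

## 1 INTRODUCTION

The theory of probabilistic concepts (Kearns and Schapire, 1994) asks a learner to estimate, for each input, the probability of a positive label. Marchand and Hadjifaradji (1994) studied the case where this probability is a monotonic function of a weighted sum of $n$ Boolean variables, with weights in $\{-1,0,+1\}$. Their main theorem states that their algorithm LearnSP learns this class under any k-blocking distribution whose blocking sets are known, in time $O(nm)$ and from

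$$m=128\left(\frac{2n}{\epsilon}\right)^{2k+4}\ln\frac{16n}{\delta} \tag{1}$$

examples.

Polynomial learnability under arbitrary distributions follows from later work, because a bounded activation function evaluated only at integers can be taken to be Lipschitz. Kalai (2004) learns such targets by boosting with regression graphs. The simplest earlier route that we know, and the closest to ours, is the Isotron of Kalai and Sastry (2009) and its refinement by Kakade *et al.* (2011), which alternate perceptron steps with isotonic regression. The latter analysis needs the optimality conditions of the regression, an inverse for the activation function, uniform convergence bounds, and a hold-out test to select an iterate. Its dimension-dependent bound on the squared error, converted by Cauchy–Schwarz, gives about $n^3/\epsilon^6$ examples for the present problem. Gollakota *et al.* (2023) and Hu, Tian and Yang (2024) treat the more general agnostic problem through omniprediction.

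Our contribution is a proof that needs none of these tools. The learner fits no function, since its tables are filled by copying single labels. Monotonicity enters through one inequality between two inputs, and the only result quoted is Hoeffding's bound on a moment generating function. We obtain eq. 1, with its constant, for every $k\ge 0$.

Several ingredients are classical. The comparison between a norm and an inner product is the perceptron argument of Novikoff (1962). Eliminating an unknown activation function by comparing or differencing pairs of observations is familiar in econometrics (Han, 1987; Ahn *et al.*, 2018). Averaging the iterates is the usual online-to-batch conversion (Cesa-Bianchi *et al.*, 2004), and Hu, Tian and Yang (2024) also combine their iterates. We have not seen exact ties used as they are here.

Our statement departs from the original in one respect. The algorithm is different, and it returns an average of table look-ups instead of one table with weights in $\{-1,0,+1\}$. Section 3 shows that the claim about LearnSP itself is false, and that its form of hypothesis cannot be kept unless RP = NP. The learning proof is entirely in section 4 and does not use section 3.

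## 2 DEFINITIONS

Inputs are drawn independently from an unknown distribution $D$ on $\mathcal I^n=\{-1,+1\}^n$, which gives probability $p_D(\mathbf x)$ to $\mathbf x$. A *p-concept* is a function $c:\mathcal I^n\to[0,1]$. An *example* of $c$ is a pair $(\mathbf x,\sigma)$ whose label $\sigma\in\{0,1\}$ has mean $c(\mathbf x)$ given $\mathbf x$. The target is a *stochastic perceptron*

$$c(\mathbf x)=f(\mathbf w\cdot\mathbf x),\qquad \mathbf w\in\{-1,0,+1\}^n,$$

where $f$ is monotonic and absorbs any threshold. Replacing $\mathbf w$ by $-\mathbf w$ and $f(s)$ by $f(-s)$ if necessary, we take $f$ nondecreasing. For any two real functions on $\mathcal I^n$ we write

$$err(h,c)=\sum_{\mathbf x}p_D(\mathbf x)\,|h(\mathbf x)-c(\mathbf x)|.$$

**Definition 1** *An algorithm PAC learns a class of p-concepts under a family of distributions if, for every target $c$ in the class, every $D$ in the family and all $0<\epsilon,\delta<1$, it runs in time polynomial in $(n,1/\epsilon,1/\delta)$ and returns a p-concept $h$ that satisfies $err(h,c)<\epsilon$ with probability at least $1-\delta$.*

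Arithmetic operations and table accesses are counted at unit cost.

## 3 K-BLOCKING DISTRIBUTIONS

This section explains why we change the algorithm.

**Definition 2** *A set $B$ of variables other than $x_i$ is a blocking set for $x_i$ if, conditionally on the variables in $B$, $x_i$ is independent of the remaining ones. A distribution is k-blocking if every variable has a blocking set of size at most $k$.*

Given a blocking set $B_i$ for each $x_i$, LearnSP estimates the *blocked influences*

$$\Pr(\sigma=1\mid \mathbf x_{B_i}=\mathbf b,\,x_i=+1)-\Pr(\sigma=1\mid \mathbf x_{B_i}=\mathbf b,\,x_i=-1).$$

It gives weight zero to $x_i$ when the estimates for all $\mathbf b$ are smaller than $\epsilon/(4n)$ in absolute value. It then returns a function of the resulting weighted sum. But correlated variables can matter jointly even when each has little influence.

**Property 1** *LearnSP fails to PAC learn under a 3-blocking distribution of full support on $\mathcal I^4$.*

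**Proof:** Let $\boldsymbol\xi=(+1,-1,-1,+1)$ and $p=1/1000$. Draw $x_4$ uniformly. Independently for $i=1,2,3$, let $x_i=\xi_ix_4$ with probability $1-p$, and $x_i=-\xi_ix_4$ otherwise. Take $B_i=\{x_4\}$ for $i\le3$ and $B_4=\{x_1,x_2,x_3\}$. Let $c(\mathbf x)$ be 1 if $x_1-x_2-x_3>0$, and 0 otherwise.

The blocked influences of $x_4$ vanish. For $i\le 3$, the variable $x_i$ affects the label only when the other two terms cancel, so its blocked influences have absolute value $2p(1-p)<1/64$. Fix $\epsilon=1/4$, so that $\epsilon/(4n)=1/64$, and let $\delta\to0$. Then $m\to\infty$, and with probability tending to 1 all four weights are set to 0. (Step 4(b) of LearnSP appears to lack a minus sign. Read literally, it sets all four weights to $-1$.)

On either reading, $h(\boldsymbol\xi)=h(-\boldsymbol\xi)$. But $c(\boldsymbol\xi)=1$ and $c(-\boldsymbol\xi)=0$, and each of these inputs has probability $(1-p)^3/2$. Hence $err(h,c)\ge(1-p)^3/2>\epsilon$. $\square$

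The example also refutes lemma 4 of Marchand and Hadjifaradji (1994), which would give a constant hypothesis of error at most $6p$.

The next property, in the spirit of Pitt and Valiant (1988), concerns every algorithm with the same form of output. It uses distributions without full support, for which definition 2 is our reading of the original definition.

**Property 2** *Unless RP = NP, no algorithm PAC learns stochastic perceptrons under 1-blocking distributions with known blocking sets by returning a single table $h'(\mathbf v\cdot\mathbf x)$ with $\mathbf v\in\{-1,0,+1\}^n$.*

**Proof:** Given a list of triples of variables, it is NP-complete to decide whether some 0/1 assignment puts exactly one 1 in each triple (Schaefer, 1978). Express this with unknowns in $\{-2,\dots,2\}$: write $u_i+u_{i'}=3$ for each variable $i$, where $i'$ is a new index, and $u_i+u_j+u_l=4$ for each triple. Every equation has the form $\sum_{i\in A}u_i=b_A$ with $|A|\le3$.

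Add six *light* and two *heavy* coordinates. Suppose that the system has a solution, and extend it to a vector $\mathbf u^*$ by putting 1 on the light coordinates and 2 on the heavy ones. Let $P$ be the set of 0/1 vectors whose support outside these eight coordinates is empty or is one of the sets $A$.

Draw $\mathbf y$ uniformly from $P$ and let $\mathbf x$ list each $2y_i-1$ twice, so that every variable is blocked by its twin. Up to a factor 2 and an additive constant, the sums $\mathbf v\cdot\mathbf x$ with entries $v_i\in\{-1,0,+1\}$ are the sums $\mathbf u\cdot\mathbf y$ with entries $u_i\in\{-2,\dots,2\}$. Thus $\mathbf u^*\cdot\mathbf y/14$ agrees on $P$ with a stochastic perceptron. Its examples can be generated from the $b_A$, without knowing the solution.

Run the learner with $\epsilon=1/(15|P|)$ and $\delta=1/3$. If it succeeds, its vector $\mathbf u$ satisfies

$$\mathbf u\cdot(\mathbf y-\mathbf y')=0\ \Longrightarrow\ \mathbf u^*\cdot(\mathbf y-\mathbf y')=0\qquad(\mathbf y,\mathbf y'\in P), \tag{2}$$

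since a violation forces an error of at least $1/(14|P|)$. These differences take arbitrary values in $\{-1,0,+1\}$ on the eight added coordinates, so none of those entries of $\mathbf u$ is zero.

A light entry $\pm2$ could be cancelled by one or both heavy entries. The same combination of entries of $\mathbf u^*$ would be odd, contradicting eq. 2. Two opposite light entries would also contradict eq. 2. So, after negating $\mathbf u$ if necessary, all light entries are 1. Each sum $s=\sum_{i\in A}u_i$ can now be cancelled by $|s|\le6$ light entries, and eq. 2 gives $s=b_A$. The learner has therefore found a solution, which we can check. $\square$

## 4 LEARNING STOCHASTIC PERCEPTRONS

From now on $D$ is arbitrary. Fix an integer $a\ge2$ and let $N=a^2$. The learner keeps a vector $\mathbf v\in\mathbb Z^n$ and works in *rounds*. Each round uses $N$ fresh examples to produce a table $g$ and a step $\mathbf z$.

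- Call $N-1$ examples. The *partner* of an input $\mathbf x\in\mathcal I^n$ is the first of these examples $(\mathbf x',\sigma')$ for which $\mathbf v\cdot\mathbf x'=\mathbf v\cdot\mathbf x$. Let $g(\mathbf x)=\sigma'$, or $g(\mathbf x)=0$ if $\mathbf x$ has no partner.
- Call one more example $(\mathbf x,\sigma)$. If $\mathbf x$ has partner $(\mathbf x',\sigma')$, let
$$\mathbf z=(\sigma-\sigma')\,\frac{\mathbf x-\mathbf x'}{2}.$$
Otherwise let $\mathbf z=\mathbf 0$. Replace $\mathbf v$ by $\mathbf v+\mathbf z$.

A *run* consists of $N$ consecutive rounds starting from $\mathbf v=\mathbf 0$. We first show that a run cannot travel far.

**Lemma 1** *Every round of a run begins with $\|\mathbf v\|_1<na$, and the average of $\mathbf w\cdot\mathbf z$ over the run is at most $n/a$.*

**Proof:** Each step lies in $\{-1,0,+1\}^n$ and, because of the tie, is orthogonal to the current $\mathbf v$. By Pythagoras, $\|\mathbf v\|_2^2\le nj$ after $j$ rounds. Hence $\|\mathbf v\|_1\le\sqrt n\,\|\mathbf v\|_2\le n\sqrt j$, which is less than $na$ for $j<N$. The steps add up to the final $\mathbf v$, for which $\mathbf w\cdot\mathbf v\le\|\mathbf v\|_1\le na$. Divide by $N=a^2$. $\square$

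On the other hand, a round whose expected table is far from the target must, in expectation, move along $\mathbf w$.

**Lemma 2** *Let a round begin with a fixed $\mathbf v\in\mathbb Z^n$ satisfying $\|\mathbf v\|_1<na$, and let $\bar g(\mathbf x)=\mathrm E[g(\mathbf x)]$ for each $\mathbf x\in\mathcal I^n$. Then*

$$err(\bar g,c)\le \mathrm E[\mathbf w\cdot\mathbf z]+\frac na.$$

**Proof:** For any two inputs, $\mathbf w\cdot(\mathbf x-\mathbf x')/2$ is an integer. If $c(\mathbf x)\ne c(\mathbf x')$, this integer is nonzero and has the sign of $c(\mathbf x)-c(\mathbf x')$, because $f$ is nondecreasing. Therefore

$$|c(\mathbf x)-c(\mathbf x')|\ \le\ \big(c(\mathbf x)-c(\mathbf x')\big)\,\frac{\mathbf w\cdot(\mathbf x-\mathbf x')}{2}. \tag{3}$$

Partners are chosen without looking at labels. So, given the $N$ inputs of the round, if the last input $\mathbf x$ has a partner $\mathbf x'$, then $\sigma$ and $\sigma'=g(\mathbf x)$ have means $c(\mathbf x)$ and $c(\mathbf x')$. In that case eq. 3 reads

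$$\big|\,c(\mathbf x)-\mathrm E[g(\mathbf x)\mid\text{inputs}]\,\big|\ \le\ \mathrm E[\mathbf w\cdot\mathbf z\mid\text{inputs}].$$

If $\mathbf x$ has no partner, the left side is at most 1 and the right side is 0. Now average over the first $N-1$ inputs, using $|\mathrm E\,Y|\le \mathrm E|Y|$, and then over $\mathbf x$, which has distribution $D$ and is independent of $g$. We get

$$err(\bar g,c)\le \mathrm E[\mathbf w\cdot\mathbf z]+\Pr(\mathbf x\text{ has no partner}).$$

The integers $\mathbf v\cdot\mathbf x$ all have the same parity and are bounded in absolute value by $\|\mathbf v\|_1$. They therefore take at most $\|\mathbf v\|_1+1\le na$ values. A value of probability $p$ occurs in the last example and in no earlier one with probability $p(1-p)^{N-1}$. This is at most $1/N$, since $Np(1-p)^{N-1}$ is a binomial probability. Hence $\mathbf x$ has no partner with probability at most $na/N=n/a$. $\square$

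It remains to pass from expectations to observed values. We use the following standard bound.

**Lemma 3 (Hoeffding, 1963)** *If a random variable $Y$ lies in $[-b,b]$, then $\mathrm E\,e^{\lambda(Y-\mathrm EY)}\le e^{\lambda^2b^2/2}$ for every real $\lambda$.*

The next lemma is the argument of Azuma (1967) with an added average over $\mathbf x$.

**Lemma 4** *For $t=1,\dots,T$, let the function $Y_t:\mathcal I^n\to[-b,b]$ be determined by the first $t$ rounds, and let $\bar Y_t$ be its pointwise expectation given the first $t-1$ rounds. Then, with probability at least $1-2e^{-T/(2N)}$,*

$$err\Big(\frac1T\sum_tY_t,\ \frac1T\sum_t\bar Y_t\Big)<\frac ba.$$

**Proof:** Let $S(\mathbf x)=\sum_t\big(Y_t(\mathbf x)-\bar Y_t(\mathbf x)\big)/(ab)$. Applying lemma 3 conditionally to each term, last term first, gives $\mathrm E\,e^{\pm S(\mathbf x)}\le e^{T/(2N)}$ for every $\mathbf x$. Since $\cosh$ is even and convex,

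$$\mathrm E\cosh\Big(\sum_{\mathbf x}p_D(\mathbf x)|S(\mathbf x)|\Big)\le\sum_{\mathbf x}p_D(\mathbf x)\,\mathrm E\cosh S(\mathbf x)\le e^{T/(2N)}.$$

If the conclusion fails, the argument of $\cosh$ on the left is at least $T/N$, so its value exceeds $e^{T/N}/2$. Markov's inequality finishes the proof. $\square$

The learner thus only needs to make a few runs and average all their tables.

### Algorithm LearnTies$(n,\epsilon,\delta)$

1. Let $a=\lceil4n/\epsilon\rceil$, $N=a^2$, $r=\lceil2\ln(4/\delta)\rceil$ and $T=rN$.
2. Make $r$ runs. Keep the $T$ tables $g_1,\dots,g_T$, each with the vector $\mathbf v$ used to build it.
3. Return $h=\frac1T\sum_{t=1}^Tg_t$.

**Theorem 1** *Algorithm* **LearnTies** *PAC learns the stochastic perceptrons on $\mathcal I^n$ with monotonic activation function and weights in $\{-1,0,+1\}$ under every distribution, and so under every k-blocking distribution. It calls at most $1875\,(n/\epsilon)^4\ln(4/\delta)$ examples and takes time $O(n)$ per example. In particular, for every $k\ge0$, it uses at most the $m$ examples of eq. 1 and time $O(nm)$.*

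**Proof:** Let $\mathbf z_t$ be the step of round $t$, and let a bar denote expectation given the earlier rounds. Apply lemma 4 to the tables $g_t$ with $b=1$, and to the constant functions $\mathbf w\cdot\mathbf z_t$ with $b=n$. Both conclusions hold with probability at least $1-4e^{-r/2}\ge1-\delta$. In that event,

$$
\begin{aligned}
err(h,c)&<\frac1a+\frac1T\sum_t err(\bar g_t,c)&&\text{(lemma 4, triangle inequality)}\\
&\le\frac{1+n}a+\frac1T\sum_t\mathbf w\cdot\bar{\mathbf z}_t&&\text{(lemmas 1 and 2)}\\
&\le\frac{1+2n}a+\frac1T\sum_t\mathbf w\cdot\mathbf z_t&&\text{(lemma 4)}\\
&\le\frac{1+3n}a\ \le\ \epsilon&&\text{(lemma 1).}
\end{aligned}
$$

Since $a\le5n/\epsilon$ and $r\le3\ln(4/\delta)$, the number of examples is

$$TN=ra^4\le1875\Big(\frac n\epsilon\Big)^4\ln\frac4\delta\ \le\ 128\Big(\frac{2n}\epsilon\Big)^4\ln\frac{16n}\delta\ \le\ m.$$

A round computes $N$ weighted sums and fills an array, indexed by $\mathbf v\cdot\mathbf x$, of length at most $2na\le N$. It therefore takes time $O(nN)$, which is $O(n)$ per example. The hypothesis takes values in $[0,1]$ and can be evaluated in time $O(nT)$. $\square$
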